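# A Short Proof of the Complexity of Tracing Actual Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Datta, Garg, Kaynar and Sharma explain an event in an acyclic structural equations model by its *causal slices*, the minimal subgraphs of the causal network that suffice to produce it. Their main theorem says that, for polynomial-time computable equations, recognizing a causal slice is $\mathrm{D}_1^{\mathrm{P}}$-complete. We give a short, self-contained proof. Membership comes from inspecting the last vertex at which two graphs differ, and hardness comes from a single if-then-else equation. Under the same assumptions, we recover their $\Pi_2^{\mathrm{P}}$ upper bound for recognizing an explicitly listed *causal history*, and we show that this bound is tight.

## 1 Introduction

Why did a given event occur? Lewis answered by pointing to the event's causal history, which follows its causes back through their own causes [Lewis, 1986]. Datta et al. formalized this answer for structural equations models [Datta et al., 2016]. A causal slice is a minimal part of the causal network that forces the outcome and also forces the value of each of its own variables. The causal history is the set of all slices.

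**The problem.** How hard is it to check a proposed explanation? For acyclic models with polynomial-time computable equations, Datta et al. state that recognizing a slice is $\mathrm{D}_1^{\mathrm{P}}$-complete (their Theorem 12) and that recognizing a history is in $\Pi_2^{\mathrm{P}}$ (their Theorem 13). Here $\mathrm{D}_1^{\mathrm{P}}$ consists of the intersections of an NP language with a co-NP language [Papadimitriou and Yannakakis, 1984].

**Contributions.** Under those assumptions, we give (a) a proof of the slice theorem for arbitrary finite ranges and arbitrary outcome formulas, whose only outside ingredient is the NP-completeness of satisfiability; and (b) a proof that recognizing an explicitly listed history is $\Pi_2^{\mathrm{P}}$-complete. The whole of (a) is Lemma 4 and Theorem 5. Its lower bound holds even for binary variables, a primitive outcome and a candidate slice with one edge.

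**Closely related work.** The report of Datta et al. prints no proof of either theorem, and we know of none published elsewhere, so we cannot offer a line-by-line comparison. The nearest proved result we know is the $\mathrm{D}_1^{\mathrm{P}}$-completeness of recognizing prime implicants [Goldsmith et al., 2008], which corresponds to binary models whose network has no edges. Section 4 identifies the ideas we borrow.

## 2 Desiderata for the proof

Read literally, minimality says that *every* proper subgraph has *some* counterexample, which is a $\Pi_2^{\mathrm{P}}$ condition. We want to replace it by polynomially many tests. The usual method is to delete one element at a time. The usual justification is that enlarging a sufficient set keeps it sufficient, but this fails for causal networks.

**Example 1** (Larger graphs can fail)**.** Take binary variables with equations $A \leftarrow U$, $B \leftarrow A$ and $C \leftarrow U$, where $U = 1$ is exogenous. The vertex $C$ alone suffices for the outcome $C = 1$. Adding $B$ as an isolated vertex spoils this, since nothing in the graph then forces the value of $B$. Adding $A$ and the edge $A \rightsquigarrow B$ repairs it. From this last graph we can delete $B$, but not $A$ or the edge.

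The example suggests deleting as far downstream as possible. Lemma 4 shows that this always works.

## 3 Definition and proof

### 3.1 Model

A model $M$ has exogenous variables and finitely many endogenous variables, the latter with finite ranges. Each endogenous variable $X$ has an equation $X \leftarrow F_X$, where $F_X$ is a function of a listed set of other variables. The *causal network* $G(M)$ has the endogenous variables as vertices, with an edge $Y \rightsquigarrow X$ when $Y$ is an argument of $F_X$. It is assumed to be acyclic. A *context* $\vec u$ fixes the exogenous variables, and the equations then determine the *actual value* of each endogenous variable. An outcome $\varphi$ is a boolean combination of *primitive events* $X = x$. For binary $X$, we abbreviate $X = 1$ to $X$ inside formulas.

An *assignment* extends $\vec u$ by giving every endogenous variable a value in its range. It need not obey the equations. It is *actual on* a set $S$ if it gives each variable of $S$ its actual value.

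We read "P-time computable" in the usual way: values have encodings of polynomial length, and range membership and the functions $F_X$ can be evaluated in time polynomial in the input. All actual values can then be computed in polynomial time, in topological order. Our lower bounds use only binary variables and equations written as boolean formulas.

### 3.2 The definition of causal history

The following restates the definitions of [Datta et al., 2016], with a name for their first two conditions. Subgraphs need not be induced.

**Definition 2** (Causal slice)**.** Fix $M$, $\vec u$ and $\varphi$. A subgraph $G$ of $G(M)$ is *adequate* if the following hold:

1. (**Outcome**) Every assignment that is actual on the vertices of $G$ satisfies $\varphi$.
2. (**Sufficiency**) For each vertex $X$ of $G$, every assignment that is actual on the parents of $X$ in $G$ makes $F_X$ return the actual value of $X$.

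A *causal slice* is an adequate subgraph that has no adequate proper subgraph.

**Definition 3** (Causal history)**.** The *causal history* of $\varphi$ over $M, \vec u$ is the set of all its causal slices.

Outcome depends only on the vertex set, and it is preserved when that set grows. Sufficiency at $X$ depends only on the set of edges into $X$, and it is preserved when that set grows.

### 3.3 Properties and computational complexity

A *deletion* of $G$ is a graph obtained by removing either one edge, or one vertex together with its incident edges.

**Lemma 4** (One deletion is enough)**.** If an adequate graph $G$ has an adequate proper subgraph $K$, then $G$ has an adequate deletion.

*Proof.* Say that $K$ *differs* from $G$ at a vertex $X$ of $G$ if $K$ lacks $X$ or lacks an edge of $G$ into $X$. Let $X$ be the last such vertex in a topological order of $G$.

If $X \in K$, delete from $G$ an edge into $X$ that $K$ lacks. Sufficiency at $X$ is inherited from $K$. All other conditions are the same as in $G$.

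If $X \notin K$, then $X$ has no child in $G$, because $K$ would also differ from $G$ at that later vertex. Delete $X$. Outcome is inherited from $K$. Every remaining vertex keeps its incoming edges, and hence its Sufficiency. □

**Theorem 5.** For acyclic models with P-time computable equations, the following language is $\mathrm{D}_1^{\mathrm{P}}$-complete under polynomial-time many-one reductions.

$$L_{\mathrm{slice}} = \{(M, \vec u, \varphi, G) \mid G \text{ is a causal slice of } \varphi \text{ over } M, \vec u\}$$

It remains hard when all variables are binary, $\varphi$ is a primitive event and $G$ is a single edge.

*Proof.* **Membership.** Inadequacy is in NP: guess an assignment that violates Outcome, or a vertex and an assignment that violate Sufficiency. By Lemma 4, $G$ is a slice if and only if

- $G$ is adequate, and
- every deletion of $G$ is inadequate.

The first condition is in co-NP. The second is in NP, since it needs one certificate for each vertex and each edge of $G$.

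**Hardness.** Let $L_1 \in \mathrm{NP}$ and $L_2 \in \text{co-NP}$. Every NP language reduces to satisfiability in polynomial time [Cook, 1971]. So from an input $w$ we can compute formulas $\alpha(\vec Y)$ and $\beta(\vec Y)$ such that $w \in L_1 \cap L_2$ if and only if $\alpha$ is satisfiable and $\beta$ is unsatisfiable.

Take binary variables, the context $U = 1$, and the equations $A \leftarrow U$, $Y_j \leftarrow U$ and

$$X \leftarrow \text{if } A \text{ then } \beta(\vec Y) \text{ else } \alpha(\vec Y).$$

Let $\varphi$ be $X = 0$, and let $G$ be the edge $A \rightsquigarrow X$ with its two endpoints. Sufficiency at $A$ always holds. Outcome holds for a subgraph exactly when it contains $X$ and the actual value of $X$ is $0$.

Fixing $A = 1$ turns $F_X$ into $\beta$. If $G$ is adequate, then $\beta$ is therefore constantly $0$. Conversely, if $\beta$ is constantly $0$, then $X$ has actual value $0$ and $G$ is adequate.

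Now suppose that $\beta$ is constantly $0$. A proper subgraph of $G$ has no edge, so it is adequate exactly when it contains $X$ and $F_X$ itself is constantly $0$. Such a subgraph exists exactly when $\alpha$ is constantly $0$.

Hence $G$ is a slice if and only if $\beta$ is unsatisfiable and $\alpha$ is satisfiable. □

### 3.4 Handling histories

The upper bound below is the second theorem of Datta et al. The matching lower bound is an addition, and nothing above depends on it.

**Theorem 6.** For acyclic models with P-time computable equations, and with $H$ given as an explicit list of subgraphs of $G(M)$, the following language is $\Pi_2^{\mathrm{P}}$-complete.

$$L_{\mathrm{hist}} = \{(M, \vec u, \varphi, H) \mid H \text{ is the causal history of } \varphi \text{ over } M, \vec u\}$$

It remains hard when all variables are binary and $\varphi$ is an arbitrary formula.

*Proof.* **Membership.** We must check, for every subgraph $G$, that $G \in H$ if and only if $G$ is a slice. By Theorem 5, each check takes two NP queries. So the language is in $\text{co-NP}^{\mathrm{NP}} = \Pi_2^{\mathrm{P}}$.

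**Hardness.** Deciding whether $\forall \vec p\, \exists \vec y\, \psi(\vec p, \vec y)$ is true, for a boolean formula $\psi$, is $\Pi_2^{\mathrm{P}}$-complete [Stockmeyer, 1976; Wrathall, 1976]. By padding, assume that $\vec p$ has $n \ge 2$ entries.

In the context $U = 1$, take binary variables with equations $T \leftarrow U$, $P_i \leftarrow U$, $N_i \leftarrow U$ and $Y_j \leftarrow T$. All actual values are $1$, and Sufficiency says only that a graph containing $Y_j$ must contain the edge $T \rightsquigarrow Y_j$. Let

$$\varphi = T \;\vee\; \bigvee_i (P_i \wedge N_i) \;\vee\; \Big(\bigwedge_i (P_i \vee N_i) \wedge \neg\psi(\vec P, \vec Y)\Big).$$

Let $H$ consist of the edgeless graphs $\{T\}, \{P_1, N_1\}, \ldots, \{P_n, N_n\}$. These are adequate. They are also minimal: since $n \geq 2$, the formula $\varphi$ is false when $T = 0$ and at most one of the variables $\vec P, \vec N$ is $1$. Every adequate graph contains a slice, so $H$ is the history exactly when every adequate graph contains a member of $H$.

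Suppose the quantified formula is true, and let $G$ satisfy Sufficiency and contain no member of $H$. Then $G$ omits $T$, hence every $Y_j$, and it contains at most one variable of each pair $P_i, N_i$. Put $p_i = 1$ exactly when $P_i \in G$, and choose $\vec y$ with $\psi(\vec p, \vec y)$ true. The assignment $T = 0$, $P_i = p_i$, $N_i = 1 - p_i$, $\vec Y = \vec y$ is actual on the vertices of $G$ and falsifies $\varphi$. Thus $G$ is inadequate, and $H$ is the history.

Suppose instead that $\psi(\vec p, \vec y)$ is false for some $\vec p$ and all $\vec y$. Let $G$ be the edgeless graph containing $P_i$ when $p_i = 1$ and $N_i$ when $p_i = 0$. An assignment that is actual on these vertices either makes some $P_i \wedge N_i$ true, or has $\vec P = \vec p$ and satisfies the last disjunct of $\varphi$. So $G$ is adequate. It contains no member of $H$, so $H$ is not the history. □

## 4 Relationship with other approaches

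**Prime implicants.** In a binary model whose network has no edges, the slices are the prime implicants of $\varphi$ that hold at the actual values. Hardness for unrestricted outcomes can therefore also be deduced from [Goldsmith et al., 2008]. Our reduction is a variant of the standard device of joining a satisfiability instance and an unsatisfiability instance with one fresh variable, which we recall from the prime implicant setting. The underlying SAT–UNSAT problem is due to [Papadimitriou and Yannakakis, 1984]. We write the join as one if-then-else equation, which makes the proof direct and the outcome primitive. Datta et al. use an equation of similar shape, with an exogenous selector, to model preemption.

**Minimal unsatisfiability.** Using one certificate for each deleted element is the standard argument that minimal unsatisfiability lies in $\mathrm{D}_1^{\mathrm{P}}$; see [Papadimitriou and Wolfe, 1988]. That argument relies on monotonicity, which adequacy lacks (Example 1). Lemma 4 uses acyclicity in its place. Encoding a quantified bit by a pair of variables, as in Theorem 6, is also standard, for instance in work on abduction [Eiter and Gottlob, 1995].

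**Actual cause definitions.** Recognizing an actual cause is $\mathrm{D}_2^{\mathrm{P}}$-complete under the updated Halpern–Pearl definition [Aleksandrowicz et al., 2017] and $\mathrm{D}_1^{\mathrm{P}}$-complete under the modified one [Halpern, 2015]. In the latter result, the counterfactual condition is in NP and minimality is in co-NP. For slices the roles are reversed. Recent work with a similar title enumerates causes under the modified definition [Woydt et al., 2026], which is a different problem from recognizing slices.

## 5 Conclusion and future work

For acyclic models with P-time computable equations, the $\mathrm{D}_1^{\mathrm{P}}$-completeness of recognizing causal slices follows from one deletion lemma and one equation. In the same setting, recognizing an explicitly listed causal history is $\Pi_2^{\mathrm{P}}$-complete. Our lower bound for histories uses a compound outcome. We have not treated histories of primitive events in binary models, and that case is a natural next step.

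## References

[Aleksandrowicz et al., 2017] Gadi Aleksandrowicz, Hana Chockler, Joseph Y. Halpern, and Alexander Ivrii. The computational complexity of structure-based causality. *Journal of Artificial Intelligence Research*, 58:431–451, 2017.

[Cook, 1971] Stephen A. Cook. The complexity of theorem-proving procedures. In *Third ACM Symposium on Theory of Computing*, pages 151–158, 1971.

[Datta et al., 2016] Anupam Datta, Deepak Garg, Dilsun Kaynar, and Divya Sharma. Tracing actual causes. Technical Report CMU-CyLab-16-004, Carnegie Mellon University, 2016.

[Eiter and Gottlob, 1995] Thomas Eiter and Georg Gottlob. The complexity of logic-based abduction. *Journal of the ACM*, 42(1):3–42, 1995.

[Goldsmith et al., 2008] Judy Goldsmith, Matthias Hagen, and Martin Mundhenk. Complexity of DNF minimization and isomorphism testing for monotone formulas. *Information and Computation*, 206(6):760–775, 2008.

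[Halpern, 2015] Joseph Y. Halpern. A modification of the Halpern-Pearl definition of causality. In *Twenty-Fourth International Joint Conference on Artificial Intelligence*, 2015. arXiv:1505.00162.

[Lewis, 1986] David Lewis. Causal explanation. In *Philosophical Papers, Vol. II*, pages 214–240. Oxford University Press, 1986.

[Papadimitriou and Wolfe, 1988] Christos H. Papadimitriou and David Wolfe. The complexity of facets resolved. *Journal of Computer and System Sciences*, 37(1):2–13, 1988.

[Papadimitriou and Yannakakis, 1984] Christos H. Papadimitriou and Mihalis Yannakakis. The complexity of facets (and some facets of complexity). *Journal of Computer and System Sciences*, 28(2):244–259, 1984.

[Stockmeyer, 1976] Larry J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[Woydt et al., 2026] Tim Woydt, Matej Zečević, Kristian Kersting, and Moritz Willig. Tracing actual causes with counterfactual witness maps. arXiv:2611.17937, 2026.

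[Wrathall, 1976] Celia Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.
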